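\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage{url,xspace,times,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\continuous}{\textsc{Continuous}\xspace}
\newcommand{\VDD}{\textsc{Vdd-Hopping}\xspace}
\newcommand{\chaincont}{\textsc{Tri-Crit-Cont-Chain}\xspace}
\newcommand{\chainvdd}{\textsc{Tri-Crit-Vdd-Chain}\xspace}
\newcommand{\II}{\mathcal{I}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fr}{f_{\mathtt{rel}}}

\begin{document}

\title{A short NP-hardness proof for energy-aware scheduling\\
with re-execution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study a chain of tasks running on one processor whose speed can be
  scaled continuously. Each task is executed once or twice, and the energy
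  must be minimized subject to a deadline and to a reliability threshold per
  task. Aupy, Benoit and Robert showed that this problem is NP-hard. Their
  proof relies on the structure of optimal schedules and on the minimization
  of a rational function, and their instances contain an irrational root of a
  cubic. We give a half-page proof of the same theorem, with rational data
  and no preliminary lemma. Speeds range from $1$ to $2$, and the analysis
  comes down to the inequalities $f^3\geq f$ and $f^3+2\geq 3f$. The same
  reduction proves NP-hardness in the \VDD model, for every finite set of
  speeds whose extreme values are $1$ and~$2$.
\end{abstract}

\section{Introduction}

Slowing down a processor saves energy, but it lengthens the schedule and
makes transient faults more likely~\cite{ZMM04}. The lost reliability can be
recovered by planning a second execution of a task. Since the energy per unit
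of work is quadratic in the speed, two slow executions may even be cheaper
than a fast one. They take longer, however, so that under a deadline the
scheduler has to select the tasks that receive this treatment.

Aupy, Benoit and Robert~\cite{ABR} formalized this selection as a tri-criteria
problem (makespan, reliability, energy), under two speed models. In the
\continuous model, every speed of an interval $[\fmin,\fmax]$ is available,
while the \VDD model offers finitely many speeds, between which a running task
may switch. Their main complexity result~\cite[Theorem~1]{ABR} is that the
\continuous problem is NP-hard, already for a linear chain on a single
processor. This paper gives a simpler proof of that result.

The original proof is a reduction from SUBSET-SUM that goes through several
steps. Two lemmas show that an execution may be given a constant speed, and
that both executions of a task may share this speed. A convexity argument then
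equalizes the speeds of all re-executed tasks in a relaxed problem. The energy
becomes a rational function of the re-executed weight, and it is minimized by
differentiation. This leads to the positive root~$c$ of $7y^3+21y^2-3y-1$, an
irrational number that enters the deadline and the energy bound, and that has
to be encoded symbolically. Finally, the relaxed constraints are checked.
Later, Aupy and Benoit~\cite{AB} built on this analysis to design an
approximation scheme for chains; they refer to~\cite{ABR} for hardness, and we
know of no other proof. Zhu and Aydin~\cite{ZA06} had earlier established
NP-hardness for a related model, in which recovery executions are not charged
any energy.

The work closest to ours is the second reduction of Aupy, Benoit and Robert,
for the \VDD model~\cite[Theorem~3]{ABR}. There, the processor has only two
speeds, and the bounds are those of a schedule that runs each task either
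twice at~$\fmin$ or once at~$\fmax$. We borrow this construction. A two-speed
choice also underlies the hardness of the problem with discrete speeds and no
faults~\cite{ABDR}. As given in~\cite{ABR}, with $\fmax=10\fmin$, the
construction fails for continuous speeds (see Section~\ref{sec.vdd}). Our
observation is that it becomes correct when $\fmax=2\fmin$, and that two linear
bounds then suffice to prove it. One of them bounds the power function by a
tangent. This is a standard device: it is the inequality behind the
\emph{critical speed} of Irani, Shukla and Gupta~\cite{ISG07}, and tangents
also appear in hardness proofs for speed scaling with a sleep
state~\cite{AA12,KS13}.

We recall the model in Section~\ref{sec.model}. The main contribution is the
proof of Theorem~\ref{th.cont} in Section~\ref{sec.cont}; the only result that
it uses is the NP-hardness of SUBSET-SUM. In the same section, a separate
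argument shows that rational data also suffice on the platform used
in~\cite{ABR}, where $\fmin$ is small. We deal with the \VDD model in
Section~\ref{sec.vdd}, and we conclude in Section~\ref{sec.conclusion}.

\section{The tri-criteria problem}
\label{sec.model}

The model is that of~\cite{ABR}. A chain $T_1\to\dots\to T_n$ is mapped on one
processor, and task~$T_i$ has weight $w_i>0$. A schedule gives each task one
or two \emph{executions}; in the latter case the task is \emph{re-executed}.
An execution of~$T_i$ consists of a duration~$t$ and of a speed
$f(\tau)\in[\fmin,\fmax]$ at each instant $\tau\in[0,t]$, such that
$\int_0^t f(\tau)\,d\tau=w_i$. Speed functions that agree almost everywhere
are identified. All proofs remain valid if each execution is required to keep
a constant speed.

\subsection{Makespan}

An execution of~$T_i$ at constant speed~$f$ lasts $w_i/f$. Time is counted in
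the worst case, where every planned execution takes place. Idle time is
useless, so the makespan~$M$ is the sum of the durations of all executions. It
must not exceed a deadline~$D$.

\subsection{Reliability}

The fault rate at speed~$f$ is $\lambda_0e^{-df}$, where $\lambda_0>0$ and
$d\geq0$ are part of the input. As in~\cite{ABR}, probabilities are taken to
first order: an execution fails with probability
$\lambda_0\int_0^t e^{-df(\tau)}\,d\tau$, which is simply $\lambda_0t$ when
$d=0$. The failure probability of a re-executed task is the product of those
of its two executions. Given a reference speed~$\fr$, the reliability
constraint requires that $T_i$ fail with probability at most
\[
  \lambda_0\,e^{-d\fr}\,\frac{w_i}{\fr},
\]
the value for a single execution at speed~$\fr$.

\subsection{Energy}

The power at speed~$f$ is~$f^3$. Hence an execution consumes
$\int_0^t f(\tau)^3\,d\tau$, which is $w_if^2$ at constant speed~$f$. The
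energy~$E$ of the schedule is the sum over all executions, second ones
included.

\subsection{Optimization problems}

\begin{compactitem}
\item \chaincont asks for a schedule of minimum energy among those that meet
  the deadline and the $n$ reliability constraints.
\item \chainvdd adds the restriction that, at every instant, the speed belongs
  to a given finite set.
\end{compactitem}

\smallskip\noindent
In the decision versions, the input includes a bound~$E_0$, and a
\emph{solution} is a schedule that meets these constraints with $E\leq E_0$.

\section{\continuous model}
\label{sec.cont}

We can directly state and prove the main result:

\begin{theorem}
\label{th.cont}
\chaincont is NP-hard. This holds even for rational data with $\fmin=1$,
$\fr=\fmax=2$ and $d=0$.
\end{theorem}

The idea is to compare the re-executed weight~$Y$ with the target~$X$ of a
SUBSET-SUM instance. Re-execution lowers~$E$, so the energy bound forces
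$Y\geq X$. At any speed, it raises $E+2M$, so the two bounds together force
$Y\leq X$.

\begin{proof}
  An instance~$\II_1$ of the NP-complete problem SUBSET-SUM~\cite{GJ} consists
  of positive integers $a_1,\dots,a_n$ and~$X$, and asks whether
  $\sum_{i\in I}a_i=X$ for some $I\subseteq\{1,\dots,n\}$. Write
  $S=\sum_{i=1}^n a_i$; we may assume that $X\leq S$. In polynomial time, we
  construct an instance~$\II_2$ with:
  \begin{compactitem}
  \item weights $w_i=a_i$, for $1\leq i\leq n$;
  \item $\fmin=1$, $\fr=\fmax=2$, $d=0$ and $\lambda_0=\frac{1}{100S}$;
  \item $D=2X+\frac12(S-X)$ and $E_0=2X+4(S-X)$.
  \end{compactitem}

  \medskip
  \emph{From a subset to a schedule.} Let $I$ be a solution of~$\II_1$. Run
  the tasks of~$I$ twice at speed~$1$, and the others once at speed~$2$. Then
  $M=D$ and $E=E_0$. The tasks outside~$I$ are reliable enough because they
  run at speed~$\fr$, and those of~$I$ because
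  $(\lambda_0a_i)^2\leq\lambda_0a_i/2$.

  \medskip
  \emph{From a schedule to a subset.} Take any solution of~$\II_2$, and let
  $Y$ be the total weight of its re-executed tasks. If $T_i$ is executed once,
  its reliability constraint says that it lasts at most $a_i/2$, so it runs at
  the maximum speed~$2$ throughout. These tasks therefore contribute $4(S-Y)$
  to~$E$, and $5(S-Y)$ to $E+2M$.

  The other executions perform $2Y$ units of work. At each instant, their
  speed $f\geq1$ satisfies
  \[
    f^3\geq f \qquad\text{and}\qquad f^3+2\geq 3f,
  \]
  the latter because $f^3-3f+2=(f-1)^2(f+2)$. Integrating over time, we see
  that they contribute at least $2Y$ to~$E$, and at least $6Y$ to $E+2M$.
  Consequently,
  \[
  \begin{array}{rcccccl}
    2Y+4(S-Y) &\leq& E    &\leq& E_0    &=& 2X+4(S-X),\\[3pt]
    6Y+5(S-Y) &\leq& E+2M &\leq& E_0+2D &=& 6X+5(S-X).
  \end{array}
  \]
  The first line gives $Y\geq X$ and the second gives $Y\leq X$. The
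  re-executed tasks thus form a solution of~$\II_1$.
\end{proof}

This establishes Theorem~1 of~\cite{ABR}. (Its statement also remarks that the
problem is not known to be in NP; we make no claim about membership.)

Note that the same instance works for every $d\geq0$. A single execution of
duration~$t$ fails with probability at least $\lambda_0e^{-2d}t$, and the
threshold is $\lambda_0e^{-2d}a_i/2$, so $t\leq a_i/2$ as before. Two
executions at speed~$1$ both fail with probability $(\lambda_0e^{-d}a_i)^2$,
which is still below the threshold. Reliability is used nowhere else.

\medskip
In the proof above, re-executions run at the minimum speed, whereas the
reduction of~\cite{ABR} takes $\fmin=\fmax/10$ and never reaches it. The
following complement, which Theorem~\ref{th.cont} does not need, covers that
platform as well:

\begin{prop}
\label{prop.slow}
For every fixed rational $\fmin$ with $0<\fmin\leq\frac25$, \chaincont is
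NP-hard for rational data with $\fr=\fmax=1$ and $d=0$.
\end{prop}

The re-execution speed used in~\cite{ABR} is $s^*=\frac{2c}{1+c}\approx0.44$, a
root of $g(s)=2s^3-6s^2+1$. We replace it by a rational approximation, and we
use one tangent on each side of it.

\begin{proof}
  We have $g(\frac25)>0>g(\frac12)$, and $g'(s)=-6s(2-s)\leq-3$ on
  $[0.3,0.6]$. Let $s^*$ be the root of~$g$ in $[\frac25,\frac12]$. Given
  $\II_1$ as above, let $\delta=\frac1{20X}$, and find by bisection, in
  polynomial time, a rational $\varphi\in[\frac25,\frac12]$ with
  $|\varphi-s^*|\leq\delta$. The points $s_\pm=\varphi\pm2\delta$ lie in
  $[0.3,0.6]$, on either side of~$s^*$ and at distance at least~$\delta$ from
  it. Hence $g(s_-)\geq3\delta$ and $g(s_+)\leq-3\delta$. Take $w_i=a_i$ and
  \[
    \lambda_0=\frac{\fmin}{100S},\qquad
    D=\frac{2X}{\varphi}+(S-X),\qquad
    E_0=2X\varphi^2+(S-X).
  \]

  If $I$ solves~$\II_1$, run the tasks of~$I$ twice at speed~$\varphi$ and the
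  others once at speed~$1$. Then $M=D$ and $E=E_0$, and the reliability
  constraints hold since $(\lambda_0a_i/\varphi)^2\leq\lambda_0a_i$.

  Conversely, consider a solution with re-executed weight~$Y$. As before,
  tasks executed once run at the maximum speed, here~$1$. For the others, we
  integrate $f^3+2s^3\geq3s^2f$, which holds for all $f,s>0$ because the
  difference is $(f-s)^2(f+2s)$. We obtain
  \[
    6s^2Y+(1+2s^3)(S-Y)\;\leq\;E_0+2s^3D
    \;=\;\Bigl(2\varphi^2+\frac{4s^3}{\varphi}\Bigr)X+(1+2s^3)(S-X),
  \]
  which rearranges into
  \[
    g(s)\,(X-Y)\;\leq\;2X(\varphi-s)^2\,\frac{\varphi+2s}{\varphi}.
  \]
  For $s=s_\pm$ we have $s\leq\frac32\varphi$, so the right-hand side is at
  most $32X\delta^2<3\delta$. If the integer $X-Y$ were nonzero, the left-hand
  side would be at least $3\delta$ for one of $s_-$ and~$s_+$. Therefore
  $Y=X$.
\end{proof}

\section{\VDD model}
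\label{sec.vdd}

Since speeds were allowed to vary during an execution, this model needs no new
reduction. We recover the hardness part of~\cite[Theorem~3]{ABR}:

\begin{theorem}
\label{th.vdd}
For every fixed finite set of speeds with minimum~$1$ and maximum~$2$,
\chainvdd is NP-hard, even for $\fr=2$ and $d=0$.
\end{theorem}

\begin{proof}
  Use the instance~$\II_2$ of Theorem~\ref{th.cont}. The schedule built from a
  solution of~$\II_1$ only needs speeds $1$ and~$2$. In the other direction, a
  \VDD solution is also a \continuous solution, and hence it yields a solution
  of~$\II_1$.
\end{proof}

It is important that $\fmin$ is not too small in this shared construction.
With the values $\fmin=\frac1{10}$ and $\fr=\fmax=1$ of the \VDD reduction
in~\cite{ABR}, the negative instance $n=1$, $a_1=2$, $X=1$ gives $D=21$,
$E_0=1.02$ and $\lambda_0=\frac1{200}$. If continuous speeds are allowed, two
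executions at speed~$\frac12$ take time~$8$, consume energy~$1$ and are
reliable enough, so the scheduling instance becomes positive.

\section{Conclusion}
\label{sec.conclusion}

We have shown that the NP-hardness of the tri-criteria problem on a chain
follows from two linear bounds, once the speeds are confined to~$[1,2]$. These
bounds hold for every schedule, so there is no need to describe optimal ones.
The instances are rational, and a single reduction serves both speed models.

Reductions from SUBSET-SUM only give hardness in the weak sense. A natural
direction for future work is to determine whether the problem becomes strongly
NP-hard for general task graphs with a given mapping. Another is the
membership in NP of the \continuous problem, on which our arguments give no
information.

\end{document}
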